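# On Compressed Measurements over Large Finite Fields: The Sharp Threshold at a Fixed Column Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a random $K$-sparse signal in $\mathbb F_q^N$ from $M$ linear measurements, when each column of the sensing matrix has a fixed number $d\ge3$ of nonzero entries. We assume that $K,q\to\infty$ and $N/K=q^{\beta+o(1)}$ with $0<\beta<d-2$. For random matrices we find the sharp threshold on $K/M$. It is the density at which a random $d$-uniform hypergraph first contains a set of $s$ edges on fewer than $(1+\beta)s$ vertices. No matrix of column weight $d$ with asymptotically equal row weights exceeds this threshold. For integer $\beta$, the condition on the rows can be dropped. Spatially coupled matrices approach the threshold with a polynomial-time decoder, provided that $K\le N^\theta$ for a constant $\theta>0$ that depends on the gap to the threshold.

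## I. Introduction

Compressed Sensing (CS) recovers a sparse signal from a small number of linear measurements. Two costs govern the design of such a system: the number of measurements, and the number of nonzero entries in the sensing matrix. The second cost is smallest when each signal coordinate enters only a fixed number $d$ of measurements.

Over finite fields, this problem appears in *i*) syndrome decoding of packet errors, *ii*) reconciliation of key-value stores, and *iii*) collection of data by network coding. Draper and Malekpour [2] analyzed dense random matrices, and Tan, Balzano and Draper [3] treated sparse measurements of low-rank matrices. Seong and Lee [1] compared sparse and dense sampling under $L_0$ recovery. Their bounds show little difference at moderate sparsity, but a visible loss for "ultra" sparse signals. For fixed $d$, Gallager's argument [4], [5] gives a necessary condition by discounting measurements that miss the signal. Verification decoding [6] and invertible Bloom lookup tables [7] give sufficient conditions. To our knowledge, the exact threshold has not been determined when the positions and the values of the nonzero entries carry comparable amounts of information.

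In this paper, we determine it. Let $K,q\to\infty$ with $N/K=q^{\beta+o(1)}$ and $0<\beta<d-2$. Each nonzero entry then carries $t=1+\beta$ field symbols of information, and dense matrices need about $tK$ measurements [1]. For the constant $c_d(t)$ defined in (6), we prove the following.

1. Random matrices of column weight $d$ succeed under $L_0$ recovery when $\lim K/M<c_d(t)$ (Proposition 1).
2. When $\lim K/M>c_d(t)$, every matrix of column weight $d$ with asymptotically equal row weights fails under every decoder (Proposition 2). Its coefficients and its short cycles are arbitrary. For integer $\beta$, the row weights may be arbitrary too (Proposition 3).
3. Every ratio below $c_d(t)$ is achieved with column weight $d$ in polynomial time, if $K\le N^\theta$ for a sufficiently small $\theta>0$ (Proposition 4).

The constant comes from the theory of load balancing, begun by Hajek [8] and developed by Anantharam and Salez [9] and Delgosha and Anantharam [10]. For integer $t$ it is the orientability threshold computed by Lelarge [11]. Those formulas concern locally tree-like hypergraphs. Our main tool for arbitrary matrices is inequality (10), which says that short cycles cannot help. It is an analogue, for randomly sampled edges, of Ruozzi's inequality for graph covers [12]. Its proof combines interpolation in the style of [13] with covariance bounds in the style of Newman [14]. The proof for integer $\beta$ is related to adaptive interpolation [15]. The efficient construction uses spatial coupling [16] and adapts the potential argument of [17]. Walzer [18] used spatial coupling to reach orientability thresholds in hashing.

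## II. Compressed Sampling with a Fixed Column Weight

Let $\mathbf x$ be uniform among the vectors of $\mathbb F_q^N$ with $K$ nonzero entries. The decoder knows the matrix $\mathbf A\in\mathbb F_q^{M\times N}$, which is independent of $\mathbf x$, and observes

$$\mathbf y=\mathbf A\mathbf x.\tag{1}$$

The $L_0$ decoder returns a sparsest solution of (1). Throughout, $d\ge3$ is fixed and

$$K,q\to\infty,\qquad \frac{\log(N/K)}{\log q}\to\beta\in(0,d-2),\qquad \frac KM\to c\in(0,\infty).\tag{2}$$

We put $t=1+\beta$, so that $1<t<d-1$. In this regime our signal law is within $o(1)$, in total variation, of the uniform law on vectors with at most $K$ nonzeros used in [1]. We write w.h.p. for "with probability tending to one".

A matrix is *$d$-sparse* if every column has at most $d$ nonzero entries. A sequence of such matrices, with row weights $r_i$, is *balanced* if $\sum_i|r_i-dN/M|=o(N)$.

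The supports of the $K$ columns selected by $\mathbf x$ are the edges of a hypergraph $H(\mathbf x)$ whose vertices are the rows. Repeated edges are allowed. For a set $S$ of edges or columns, let $\Gamma(S)$ be the set of rows that it meets. For a set $R$ of rows, let $e(R)$ be the number of edges contained in $R$. The *deficiency* of a hypergraph $H$ is

$$\Delta_t(H)=\max_R\{t\,e(R)-|R|\}=\max_S\{t|S|-|\Gamma(S)|\}.\tag{3}$$

Adding one edge increases $\Delta_t$ by an amount in $[0,t]$.

To define the threshold, let $Y_1,Y_2,\ldots$ be independent with a law $\pi$ on $[0,1]$. Put

$$U=(t-Y_1-\cdots-Y_{d-1})_+,\tag{4}$$

and let $D$ be the sum of a Poisson$(cd)$ number of independent copies of $U$. One may think of $Y$ as the spare capacity of a row, and of $U$ as the demand that an edge places on its last row. We call $\pi$ a *fixed point* at $(c,t)$ if $(1-D)_+$ has law $\pi$. Define

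$$\Phi(c,t)=\max_{\text{fixed points}}\big[\,ct\Pr\{Y_1+\cdots+Y_d<t\}-\Pr\{D>1\}\,\big],\tag{5}$$

$$c_d(t)=\sup\{c:\Phi(c,t)=0\}.\tag{6}$$

We use the following result. It combines the convergence theorem for balanced loads in [10] with the formula given there for their mean excess over the level $1/t$.

**Fact** ([10]; for graphs, [9]). *Let $H_n$ be random $d$-uniform hypergraphs on $n$ vertices. Suppose that the number of edges divided by $n$ tends to $c$ in mean, and that $H_n$ converges locally, in probability, to the Galton–Watson hypertree with Poisson$(cd)$ degrees. Then $\Delta_t(H_n)/n\to\Phi(c,t)$ in mean, for every $t>0$.*

The Fact applies to the *uniform hypergraph*, which has about $cn$ independent uniform edges. Hence $\Phi$ is nondecreasing in both arguments and Lipschitz in $c$. Taking all vertices in (3) gives $c_d(t)\le1/t$. For $c<1/(d(d-1))$ the limiting hypertree is finite and has deficiency zero, so $c_d(t)>0$.

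We also need an expansion estimate. Consider at most $Cn$ independent edges on at most $Cn$ vertices. Suppose that each edge lies inside any given $v$-set with probability at most $(v/n)^d$. For $1\le\rho<d-1$ and $\rho s\le n$, the probability that some $s$ edges cover fewer than $\rho s$ vertices is at most

$$\Big(\frac{eCn}{s}\Big)^s\Big(\frac{eCn}{\rho s}\Big)^{\rho s}\Big(\frac{\rho s}{n}\Big)^{ds}\le\big(C'(s/n)^{d-1-\rho}\big)^s .$$

Summing over $s$, we find $\delta=\delta(C,d,\rho)>0$ such that w.h.p.

$$|\Gamma(S)|\ge\rho|S|\quad\text{for all }S\text{ with }|S|\le\delta n.\tag{7}$$

Finally, we use the FKG inequality [19] and four standard properties of Poisson processes [20]: the Mecke formula, Harris' inequality, the Poincaré inequality, and the formula for differentiating an expectation with respect to the intensity.

## III. Random Sensing Matrices

In this section, the columns of $\mathbf A$ are independent. Each has a uniform $d$-subset as its support, with independent uniform nonzero entries. Thus $H(\mathbf x)$ is the uniform hypergraph. Assume that $c<c_d(t)$.

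We first show that there is room to increase $t$. Choose $c<c'<c''<c_d(t)$ and $\rho\in(t,d-1)$. Let $\delta$ be given by (7) for $c'M$ uniform edges. Suppose that $\Phi(c',\tau)>0$ for some $\tau\in(t,\rho]$. Then w.h.p. some $R$ satisfies $\tau e(R)>|R|$. By (7), this set contains more than $\delta M$ edges, and therefore at least $\delta M$ rows. Adding $(c''-c')M$ independent uniform edges, and using the same $R$, gives

$$\Phi(c'',t)\ge t(c''-c')\delta^d-(\tau-t)c'.$$

For $\tau$ close to $t$, this contradicts $\Phi(c'',t)=0$. Consequently,

$$\Phi(c',\tau)=0\quad\text{for some }c'>c\text{ and }\tau\in(t,d-1).\tag{8}$$

Fix $\tau_1\in(t,\tau)$. By (8) and the Fact, $\Delta_\tau(H(\mathbf x))=o(M)$ w.h.p. This controls edge sets of linear size, and (7) controls the smaller ones. Hence w.h.p.

$$|\Gamma(S)|\ge\tau_1|S|\quad\text{for every }S\subseteq\operatorname{supp}\mathbf x.\tag{9}$$

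Now condition on $\mathbf x$. Suppose that $\mathbf x'\ne\mathbf x$ satisfies $\|\mathbf x'\|_0\le K$ and $\mathbf A\mathbf x'=\mathbf y$. Split the support of $\mathbf x'-\mathbf x$ into the part $S$ inside $\operatorname{supp}\mathbf x$ and the part $F$ outside it. Write $s=|S|$, $f=|F|$ and $n=s+f$. The vector $\mathbf x'$ has at most $s$ nonzero entries on $S\cup F$. In particular, $s\ge1$ and $f\le s$.

Every row of $\Gamma(S\cup F)$ must meet at least two of these $n$ columns. So the columns lie in a set of $v=\min\{M,\lfloor dn/2\rfloor\}$ rows. The expected number of pairs $(S,F)$ of these sizes with this property is at most

$$\binom Ks\binom Nf\binom Mv\Big(\frac vM\Big)^{dn}\le\Big(\frac NK\Big)^s\Big(\frac{2eK}{n}\Big)^n e^{dn/2}\Big(\frac{dn}{2M}\Big)^n,$$

where we used $dn-v\ge n$. The sum over $f\le s$ is at most $(CN/K)^s$ for a constant $C$.

Given $(S,F)$, there are at most $(4q)^s$ choices of $\mathbf x'$. Given the supports of all columns, each row in $\Gamma(S)$ annihilates $\mathbf x'-\mathbf x$ with probability at most $1/(q-1)$, independently of the other rows. The event (9) depends only on the supports. Therefore the probability that (9) holds and some $\mathbf x'$ exists is at most

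$$\sum_{s\ge1}\Big(\frac{4CqN}{K(q-1)^{\tau_1}}\Big)^s=\sum_{s\ge1}\big(q^{\,t-\tau_1+o(1)}\big)^s\to0.$$

**Proposition 1** (*Sufficient Condition*). Assume (2), and let $\mathbf A$ be the random matrix of this section. If $c<c_d(1+\beta)$, then w.h.p. $\mathbf x$ is the unique sparsest solution of (1).

## IV. Arbitrary Sensing Matrices

We now let $\mathbf A$ be any $d$-sparse matrix. In forming $H(\mathbf x)$, we enlarge each column support to exactly $d$ rows in a fixed way. For a balanced sequence this adds $o(N)$ incidences, so it preserves balance.

### A. Deficiency prevents recovery

Fix a decoder and $\varepsilon>0$. We count the signals that are decoded correctly and have $\Delta_t(H(\mathbf x))\ge\varepsilon K$. For such a signal, choose $R$ with $s=e(R)$ and $|R|\le ts-\varepsilon K$. Record the set $R$, the values $\mathbf y_R$, and the positions and values of the $K-s$ entries whose edges are not inside $R$.

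These data determine $\mathbf y$, and hence they determine the signal. Since $\binom Nj\le e^K(N/K)^j$, the number of such signals is at most

$$2^M\sum_{s=0}^K e^K\Big(\frac{qN}{K}\Big)^{K-s}q^{\,ts-\varepsilon K}=q^{(t-\varepsilon+o(1))K}.$$

There are $q^{(t+o(1))K}$ signals in all. So if $\Delta_t(H(\mathbf x))\ge\varepsilon K$ w.h.p., then every decoder fails w.h.p. Randomized decoders are covered by averaging.

For a measure $\mu$ on $d$-subsets, let $H_\mu$ contain an independent Poisson$(\mu_e)$ number of copies of each set $e$. Take $\mu_e$ to be $K/N$ times the number of columns with support $e$, so that $\mu$ has total mass $K$. We can couple $H(\mathbf x)$ and $H_\mu$ so that they differ in $O(K^2/N+\sqrt K)=o(K)$ edges in expectation. The Poincaré inequality gives $\operatorname{Var}\Delta_t(H_\mu)\le t^2K$. To prove failure, it therefore suffices to show that $\liminf\mathbb E\Delta_t(H_\mu)/K>0$.

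### B. Short cycles do not help

Fix $M$ and any measure $\mu$ on the $d$-subsets of $[M]$. We define two measures on $d$-subsets of $[M]\times[k]$.

- The measure $\mu^{\oplus k}$ gives mass $\mu_e$ to each set $e\times\{r\}$. It produces $k$ independent copies of $H_\mu$.
- The *lift* $\mu^{(k)}$ gives mass $\mu_ek^{1-d}$ to each set $\{(i,r_i):i\in e\}$, where the $r_i\in[k]$ are arbitrary.

Both put total mass $k\mu_e$ above $e$. We claim that

$$\mathbb E\Delta_t(H_\mu)\ \ge\ \limsup_{k\to\infty}\frac1k\,\mathbb E\Delta_t(H_{\mu^{(k)}}).\tag{10}$$

To prove this, sample a hypergraph with intensity $(1-s)\mu^{\oplus k}+s\mu^{(k)}$, where $0\le s\le1$. Fix $b>0$, put $n=kM$, and define

$$Z(h)=\sum_R\exp\{b\,(t\,e(R)-|R|)+h|R|\},\qquad f(s,h)=\mathbb E\ln Z(h).$$

For $0\le h\le1$ we have

$$b\Delta_t\le\ln Z(h)\le b\Delta_t+2n.\tag{11}$$

Write $\langle\cdot\rangle$ for the average over $R$ with these weights. Let $\sigma_v=\mathbf 1\{v\in R\}$ and $m_v=\langle\sigma_v\rangle$, and put $\gamma=e^{bt}-1$. Inserting an edge $\hat e$ multiplies $Z$ by $1+\gamma\langle\prod_{v\in\hat e}\sigma_v\rangle$. Hence

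$$\partial_sf=\sum_{\hat e}\big(\mu^{(k)}_{\hat e}-\mu^{\oplus k}_{\hat e}\big)G_{\hat e},\qquad G_{\hat e}=\mathbb E\ln\Big(1+\gamma\Big\langle\prod_{v\in\hat e}\sigma_v\Big\rangle\Big).\tag{12}$$

There are two sources of positive correlation. First, $e(R)$ is supermodular. By the FKG inequality, increasing functions of $R$ are therefore positively correlated under $\langle\cdot\rangle$. Second, inserting an edge reweights $R$ by an increasing function, so each $m_v$ is increasing in the hypergraph. By Harris' inequality, increasing functions of the vector $(m_v)$ are positively correlated under $\mathbb E$. In particular, both terms of

$$C(u,v)=\mathbb E\big[\langle\sigma_u\sigma_v\rangle-m_um_v\big]+\operatorname{Cov}(m_u,m_v)$$

are nonnegative.

By symmetry, the law of $m_{(i,r)}$ does not depend on $r$. Let the variables $m_i'$ have these laws and be independent of each other and of the hypergraph. Put $J_e=\mathbb E\ln(1+\gamma\prod_{i\in e}m_i')$. We show that every edge $\hat e=\{v_1,\ldots,v_d\}$ above $e$ satisfies

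$$0\le G_{\hat e}-J_e\le\gamma\sum_{j<l}C(v_j,v_l).\tag{13}$$

For variables in $[0,1]$, both their product and their sum minus their product are increasing functions. Thus the covariance of $\sigma_{v_j}$ with $\prod_{l>j}\sigma_{v_l}$ lies between zero and the sum of its covariances with the individual factors. Telescoping gives

$$0\le\Big\langle\prod_j\sigma_{v_j}\Big\rangle-\prod_jm_{v_j}\le\sum_{j<l}\big(\langle\sigma_{v_j}\sigma_{v_l}\rangle-m_{v_j}m_{v_l}\big).$$

The function $\ln(1+\gamma x)$ is increasing and $\gamma$-Lipschitz. So replacing the average by the product of the $m_{v_j}$ decreases $G_{\hat e}$, by at most the contribution of the first term of $C$ to (13).

Next we replace $m_{v_1},m_{v_2},\ldots$ by their independent copies, one at a time. Let $X,X'\in[0,1]$, and let $\tilde X$ be an independent copy of $X$. Hoeffding's identity reads

$$\mathbb E\phi(X,X')-\mathbb E\phi(\tilde X,X')=\int_0^1\!\!\int_0^1\partial_{12}\phi(x,x')\operatorname{Cov}\big(\mathbf 1_{X>x},\mathbf 1_{X'>x'}\big)\,dx\,dx'.$$

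Apply it with $X=m_{v_j}$, $X'=\prod_{l>j}m_{v_l}$ and $\phi=\ln(1+\gamma'xx')$. Here $\gamma'\in[0,\gamma]$ absorbs the factors already replaced, on which we condition. The covariance in the integral is nonnegative, and $0\le\partial_{12}\phi\le\gamma$. So the $j$th replacement decreases the expectation by an amount between zero and

$$\gamma\operatorname{Cov}(X,X')\le\gamma\sum_{l>j}\operatorname{Cov}(m_{v_j},m_{v_l}).$$

This proves (13).

In (12), use the upper bound of (13) for $\mu^{(k)}$ and the lower bound for $\mu^{\oplus k}$. The terms $J_e$ cancel. Writing $F=\ln Z$, with primes denoting derivatives in $h$, we obtain

$$\partial_sf\le\frac{\gamma\|\mu\|}{k}\sum_{u,v}C(u,v)=\frac{\gamma\|\mu\|}{k}\big(\mathbb EF''+\operatorname{Var}F'\big),\tag{14}$$

where $\|\mu\|$ is the total mass of $\mu$.

It remains to average over $h$. Since $0\le F'\le n$, we have $\int_0^1F''\,dh\le n$ and $\operatorname{Var}F'\le n\,\mathbb E|F'-f'|$. Convexity in $h$ gives, for every $\eta>0$,

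$$|F'(h)-f'(h)|\le f'(h+\eta)-f'(h-\eta)+\frac1\eta\sum_{j=-1}^1|F-f|(h+j\eta).$$

The Poincaré inequality gives $\operatorname{Var}F\le b^2t^2k\|\mu\|$. With $\eta=k^{-1/4}$, it follows that $\int_0^1\mathbb E|F'-f'|\,dh=O(k^{3/4})$, uniformly in $s$. Integrating (14) over $s$ and $h$, and using (11), we get

$$b\,\mathbb E\Delta_t(H_{\mu^{(k)}})\le bk\,\mathbb E\Delta_t(H_\mu)+2kM+O(k^{3/4}).$$

Divide by $bk$, let $k\to\infty$, and then let $b\to\infty$. This proves (10).

### C. Balanced matrices

Let $\mu$ have mass $K$. Write $\lambda_i=\sum_{e\ni i}\mu_e$, $\lambda=dK/M$ and $E=\sum_i(\lambda_i-\lambda)_+$. Multiply each $\mu_e$ by $\min_{i\in e}\min\{1,\lambda/\lambda_i\}$. This removes mass at most $E$, makes every expected degree at most $\lambda$, and cannot increase the expected deficiency.

Lift the resulting measure. Then raise every expected degree to $\lambda$ by adding uniformly distributed edges inside the fibers $\{i\}\times[k]$. The added mass is at most $kE$.

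In the new hypergraph, every vertex has a Poisson$(\lambda)$ degree, and every pair of vertices lies in $O(1/k)$ edges in expectation. A breadth-first search of fixed depth from one or two random vertices therefore meets no vertex twice, with probability tending to one as $k\to\infty$. So the Fact applies. Together with (10), it yields the nonasymptotic bound

$$\mathbb E\Delta_t(H_\mu)\ge M\,\Phi(K/M,t)-tE.\tag{15}$$

For balanced matrices, $E=o(K)$. If $c>c_d(t)$, then $\Phi(c,t)>0$, and Section IV-A applies.

**Proposition 2** (*Necessary Condition*). Assume (2) and $c>c_d(1+\beta)$. For every balanced sequence of $d$-sparse matrices and every decoder, the probability of recovering $\mathbf x$ tends to zero.

The row weights in Section III are binomial with mean tending to infinity, so those matrices are balanced w.h.p. Their threshold is therefore exactly $c_d(1+\beta)$.

### D. Unrestricted row weights

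Now let $t$ be an integer, and let $\mu$ be any measure of mass $K$. Fix $p\in(0,1)$ and put $g_p=\mathbb E(t-\mathrm{Bin}(d,p))_+$. Sample edges with intensity $s\mu$, and give each row $i$ an independent Poisson$(\xi_i)$ reward $a_i$. Define

$$f(s,\xi)=\mathbb E\max_R\Big\{t\,e(R)+\sum_{i\in R}(a_i-1)\Big\},\qquad V(s)=\min_{\xi\ge0}\Big\{f(s,\xi)-(1-p)\sum_i\xi_i\Big\}.$$

Since $f\ge\sum_i\xi_i-M$, the minimum is attained in a compact set independent of $s\in[0,1]$. Moreover, $V$ is Lipschitz.

By supermodularity there is a largest maximizing set $R^*$, and it grows when edges or rewards are added. The objective is integer-valued, so $\partial f/\partial\xi_i=\Pr\{i\in R^*\}$. At a minimizing $\xi$, we therefore have $\Pr\{i\notin R^*\}\le p$ for every $i$.

Inserting an edge $e$ gains at least $(t-|e\setminus R^*|)_+$, as the choices $R^*$ and $R^*\cup e$ show. For a convex $\phi$ and a binary $X$ with independent copy $\tilde X$,

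$$\mathbb E\phi(X+X')-\mathbb E\phi(\tilde X+X')=\operatorname{Cov}\big(X,\phi(1+X')-\phi(X')\big).$$

By Harris' inequality, we may thus make the indicators $\mathbf 1\{i\notin R^*\}$ independent, one at a time, without increasing $\mathbb E(t-|e\setminus R^*|)_+$. So the expected gain is at least $g_p$, and $\partial_sf\ge Kg_p$ at every minimizer.

Wherever $V$ is differentiable, $V'$ equals $\partial_sf$ at a minimizer. Hence $V(1)\ge V(0)+Kg_p$. Also $V(1)\le f(1,0)$ and $V(0)=M\min_{\xi\ge0}(e^{-\xi}-1+p\xi)$. We conclude that

$$\mathbb E\Delta_t(H_\mu)\ge Kg_p-M(1-p+p\ln p).\tag{16}$$

Writing $p=e^{-\xi}$, we see that the deficiency is linear in $K$ whenever $c>\inf_{\xi>0}Q(\xi)$, where

$$Q(\xi)=\frac{1-e^{-\xi}(1+\xi)}{\mathbb E\big(t-\mathrm{Bin}(d,e^{-\xi})\big)_+}.\tag{17}$$

Applied to the uniform hypergraph, this gives $c_d(t)\le\inf Q$.

For the reverse inequality we use [11]. For an integer $1\le t\le d-2$, let $\xi^*$ be the positive solution of $\xi=d\,Q(\xi)\Pr\{\mathrm{Bin}(d-1,e^{-\xi})<t\}$. It is proved there that for $c<Q(\xi^*)$, w.h.p. each edge of the uniform hypergraph can be assigned $t$ of its vertices, with no vertex used twice. Such an assignment forces $\Delta_t=0$. Thus $c_d(t)\ge Q(\xi^*)\ge\inf Q$.

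**Proposition 3** (*Necessary Condition for All Matrices*). Assume (2), and let $\beta$ be an integer. Then $c_d(1+\beta)=\min_{\xi>0}Q(\xi)$. If $c$ exceeds this value, then for every sequence of $d$-sparse matrices and every decoder, the probability of recovering $\mathbf x$ tends to zero.

## V. Spatially Coupled Sensing Matrices

Assume that $c<c_d(t)$. Take $c'$ and $\tau$ from (8), and fix $\tau_1\in(t,\tau)$. Choose an integer $\Lambda$ with $c_1:=c(1+1/\Lambda)<c'$. Let $w$ be a large constant, and put $L=\Lambda w$.

Divide the rows into $L+w-1$ groups of equal size $m$, leaving $O(1)$ rows unused. Each column independently chooses a uniform position $a\in[L]$. Its support is a uniform $d$-subset of the groups $a,\ldots,a+w-1$, and its nonzero entries are independent and uniform.

We will show that, for a suitable constant $k$, the hypergraph $H(\mathbf x)$ has the following property w.h.p.:

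**(P)** Every nonempty edge set $S$ contains a nonempty set $T$ with $|T|\le k$ and $|\Gamma(T)\setminus\Gamma(S\setminus T)|\ge\tau_1|T|$.

We call the rows counted in (P) *private* to $T$.

### A. A potential function

We use (4) with $\tau$ in place of $t$, and write $\mathcal U\pi$ for the law of $U$. For a finite measure $\nu$ on $[0,\tau]$, let $D$ be the sum of the points of a Poisson process with intensity $\nu$. Write $\mathcal Y\nu$ for the law of $(1-D)_+$. Define

$$\psi(\nu)=\mathbb E(D-1)_+,\qquad g(\pi)=\mathbb E\Big(\tau-\sum_{j=1}^dY_j\Big)_+,\qquad [\nu,\pi]=\iint(u-y)_+\,d\nu(u)\,d\pi(y).$$

Note that $g(\pi)=[\mathcal U\pi,\pi]$.

Write $\pi\preceq\pi'$ if $\pi'$ is stochastically smaller, so that it has less spare capacity. Write $\nu\preceq\nu'$ if $\nu((u,\infty))\le\nu'((u,\infty))$ for all $u\ge0$. The maps $\mathcal U$ and $\mathcal Y$ are weakly continuous and preserve these orders. For $\nu\preceq\nu'$ and $\pi\preceq\pi'$, we have

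$$\psi(\nu')\ge\psi(\nu)+[\nu'-\nu,\mathcal Y\nu],\qquad g(\pi')\ge g(\pi)+d\,[\mathcal U\pi,\pi'-\pi].\tag{18}$$

Both follow from the inequality $\phi(x+\sum_j\delta_j)-\phi(x)\ge\sum_j(\phi(x+\delta_j)-\phi(x))$, valid for convex $\phi$ and $\delta_j\ge0$. For $g$, couple the variables so that $Y_j'\le Y_j$. For $\psi$, add mass at zero to equalize the total masses, and couple the points monotonically. Then apply the Mecke formula and the identity $(D+u-1)_+-(D-1)_+=(u-(1-D)_+)_+$.

Define the potential

$$P_c(\nu)=\psi(\nu)-[\nu,\mathcal Y\nu]+c\,g(\mathcal Y\nu).$$

Suppose that $\pi$ is a fixed point at $(c,\tau)$ and $\nu=cd\,\mathcal U\pi$. The Mecke formula and symmetry in $Y_1,\ldots,Y_d$ give

$$\mathbb E[D\mathbf 1_{D>1}]=cd\,\mathbb E[U\mathbf 1_{U>Y_d}]=c\tau\Pr\{Y_1+\cdots+Y_d<\tau\}+c(d-1)g(\pi).$$

So $P_c(\nu)$ equals the expression maximized in (5), and in particular $P_c(\nu)\le\Phi(c,\tau)$. This holds for every value of $c$.

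### B. The coupled recursion

Consider a half-infinite chain with positions $a\ge1$. Put $\kappa=c_1d/w$. Starting from the point mass at zero for every $\pi_y$, iterate

$$\bar\pi_a=\frac1w\sum_{y=a}^{a+w-1}\pi_y,\qquad \omega_a=\mathbf 1_{a\ge1}\,\mathcal U\bar\pi_a,\qquad \nu_y=\kappa\sum_{a=y-w+1}^y\omega_a,\qquad \pi_y\leftarrow\mathcal Y\nu_y.\tag{19}$$

In the order $\preceq$, the iterates decrease with time and increase with $y$. They converge to a solution of (19), which we denote by the same letters. Its limit $(\pi_\infty,\nu_\infty)$ as $y\to\infty$ is a fixed point at $(c_1,\tau)$.

We have $\nu_y-\nu_{y-1}=\kappa(\omega_y-\omega_{y-w})$ and $\bar\pi_{a+1}-\bar\pi_a=(\pi_{a+w}-\pi_a)/w$. Sum the first inequality of (18) over $1\le y\le n+w$, and $c_1$ times the second over $1\le a\le n$. Since $\psi(\nu_0)=0$ and $g(\bar\pi_1)\ge0$, this gives

$$\begin{aligned}\psi(\nu_{n+w})+c_1g(\bar\pi_{n+1})\ge{}&\kappa\sum_{a=n+1}^{n+w}[\omega_a,\pi_{a-1}]+\kappa\sum_{a=1}^n[\omega_a,\pi_{a+w}-\pi_{a+w-1}]\\&-\kappa\sum_{a=1}^n[\omega_a,\pi_a-\pi_{a-1}].\end{aligned}$$

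The second sum is nonnegative. Each term of the third is at most the mean of $\pi_{a-1}$ minus the mean of $\pi_a$, so that sum is at most one. As $n\to\infty$, the first term tends to $[\nu_\infty,\pi_\infty]$. Hence $P_{c_1}(\nu_\infty)\ge-\kappa$.

Next, start from $\nu^0=\nu_\infty$ and iterate $\nu^{j+1}=c'd\,\mathcal U\mathcal Y\nu^j$. Since $c'>c_1$, this sequence increases to a fixed point at $(c',\tau)$. Adding the first inequality of (18) to $c'$ times the second shows that $P_{c'}(\nu^{j+1})\ge P_{c'}(\nu^j)$. Therefore

$$0=\Phi(c',\tau)\ge P_{c'}(\nu_\infty)\ge(c'-c_1)\,g(\pi_\infty)-\kappa,$$

and so

$$g(\pi_\infty)\le\frac{c_1d}{(c'-c_1)\,w}.\tag{20}$$

### C. Proof of property (P)

Let $e$ be an edge of $H(\mathbf x)$ whose neighborhood of depth $\ell$ is a hypertree, and root that hypertree at $e$. Put $Y_i=0$ at the rows of depth $\ell$. Working toward the root, set

$$U_f=\Big(\tau-\sum_{i\text{ child of }f}Y_i\Big)_+,\qquad Y_i=\Big(1-\sum_{f\text{ child of }i}U_f\Big)_+.$$

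Call $e$ *good* if this hypertree has at most $k$ edges and $\sum_{i\in e}Y_i\ge\tau_1$. All other edges are *bad*.

Suppose that $e$ is good. Let $S_e$ consist of $e$ and the edges reached from it through rows with $Y_i>0$. Let each edge of $S_e$ take the amount $Y_i$ from each child row $i$. Let each $f\ne e$ also take $U_f$ from its parent row. Every edge of $S_e$ then receives at least $\tau_1$. Every row that is used gives out one unit and meets only edges of $S_e$. Hence, if $S$ contains $e$, the set $T=S\cap S_e$ satisfies (P).

We next bound the number of bad edges. The local limit of $H(\mathbf x)$ is a Poisson hypertree with types given by the groups and positions. On it, the laws of the $Y_i$ follow (19), except that positions beyond $L$ are absent and $c_1$ is replaced by $c(L+w-1)/L\le c_1$. Both changes only increase the spare capacities. By Markov's inequality, as $\ell\to\infty$ the probability that $\sum_{i\in e}Y_i<\tau_1$ has limit superior at most $g(\pi_\infty)/(\tau-\tau_1)$. By (20), we can make the fraction of bad edges smaller than any given constant, w.h.p., by choosing $w$, then $\ell$, and then $k$ large.

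Choose an integer $k_0$ with $d-1-1/k_0\ge\tau_1$, and put $\eta=1/(3k_0+2)$. Apply (7) with $n=wm$ and $\rho=d-1-\eta$. The resulting $\delta$ depends on $\Lambda$ but not on $w$. We may therefore arrange that there are at most $\delta n$ bad edges, and that $k\ge k_0$. It remains to treat a set $S$ of bad edges, for which now $|\Gamma(S)|\ge(d-1-\eta)|S|$.

If one edge of $S$ has at least $d-1$ private rows, take it as $T$. Otherwise, form the bipartite incidence graph between $S$ and the rows shared by two or more edges of $S$. Its minimum degree is at least two, and

$$\sum_{\text{nodes}}(\deg-2)=2\big((d-1)|S|-|\Gamma(S)|\big)\le2\eta|S|.$$

Delete the nodes of degree at least three. There are at most $2\eta|S|$ of them, and their degrees sum to at most $6\eta|S|$. What remains consists of cycles and at most $3\eta|S|$ paths. So there is either a cycle, or a path containing at least $(1-2\eta)/(3\eta)=k_0$ members of $S$.

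If there is a cycle with at most $k_0$ members, they form a set $T$ with $(d-1)|T|$ private rows. Otherwise, take $k_0$ consecutive members of a path or cycle. They have $(d-1)k_0-1\ge\tau_1k_0$ private rows. This proves (P).

### D. The decoder

Start with the residual $\mathbf r=\mathbf y$ and the estimate zero. Look for a vector $\mathbf z$ such that

$$1\le\|\mathbf z\|_0\le k,\qquad \|\mathbf r-\mathbf A\mathbf z\|_0\le\|\mathbf r\|_0-\tau_1\|\mathbf z\|_0.\tag{21}$$

Take one of smallest weight, add it to the estimate, and subtract $\mathbf A\mathbf z$ from $\mathbf r$. Stop when no such vector exists. There are at most $M$ steps, each searching $O((Nq)^k)$ vectors. Since $\beta>0$, we have $q\le N^{O(1)}$, so the running time is polynomial in $N$.

For $S\subseteq\operatorname{supp}\mathbf x$, let $\mathbf x_S$ agree with $\mathbf x$ on $S$ and vanish elsewhere. The degrees in $H(\mathbf x)$ are binomial with bounded mean, so w.h.p. all are at most $\log_2K$. Condition on $\mathbf x$ and on column supports with this property. At each row, the sets $S$ then have at most $K$ distinct restrictions. We exclude two events.

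*i*) For some $S$, the vector $\mathbf A\mathbf x_S$ vanishes at a row of $\Gamma(S)$. This has probability at most $MK/(q-1)$.

*ii*) There are a set $S$ and a vector $\mathbf z'$ of weight $f\in[1,k]$, differing from $\mathbf x_S$ at every point of $\operatorname{supp}\mathbf z'$, such that $\mathbf A(\mathbf x_S-\mathbf z')$ vanishes on at least $\tau_1f$ rows of $\Gamma(\operatorname{supp}\mathbf z')$. Take a union bound over $\mathbf z'$, the rows, and the restriction of $S$ at each row. The probability is at most

$$\sum_{f=1}^k\big(Nq\,2^dK^d(q-1)^{-\tau_1}\big)^f=\sum_{f=1}^k\big(K^{d+1}q^{\,t-\tau_1+o(1)}\big)^f.$$

If $K\le N^\theta$, then $K\le q^{\beta\theta/(1-\theta)+o(1)}$. So both probabilities tend to zero for a small enough $\theta>0$.

Assume that (P) holds and neither event occurs. Suppose inductively that $\mathbf r=\mathbf A\mathbf x_S$ with $S\ne\emptyset$. By (P) and the exclusion of *i*), some $\mathbf x_T$ satisfies (21), so the decoder does not stop.

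Write the chosen vector as $\mathbf z=\mathbf x_T+\mathbf z'$, where $T=\{j\in S:z_j=x_j\}$. If $\mathbf z'\ne0$, the minimality of $\mathbf z$ gives

$$\|\mathbf A\mathbf x_{S\setminus T}\|_0\ge\|\mathbf r\|_0-\tau_1|T|.$$

By (21), subtracting $\mathbf A\mathbf z'$ must then turn at least $\tau_1\|\mathbf z'\|_0$ further rows to zero. This is event *ii*), a contradiction. Hence $\mathbf z=\mathbf x_T$, and the induction continues until $S$ is empty.

**Proposition 4** (*Polynomial-Time Recovery*). Let $d\ge3$, $0<\beta<d-2$ and $0<c<c_d(1+\beta)$. There is $\theta=\theta(d,\beta,c)>0$ with the following property. If (2) holds and $K\le N^\theta$, then the coupled matrices of column weight $d$ and the decoder (21) recover $\mathbf x$ exactly, w.h.p., in time polynomial in $N$.

## VI. Discussions

The threshold has a simple interpretation. Each nonzero entry must store $1+\beta$ symbols in its $d$ measurements, and each measurement holds one symbol. Random coefficients act as if this information could be split in arbitrary fractions. Recovery fails when a linear number of entries is confined to too few measurements.

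Taking $R$ in (3) to be the set of all nonempty rows gives the Gallager-type condition $tc\le1-e^{-cd}$. Table I compares it with the true threshold for $\beta=1$, where a position and a value carry equal information. The last row is a numerical evaluation of (17). By Propositions 1 and 3, it is the optimum over all $d$-sparse matrices.

**Table I.** Measurements per nonzero entry, $M/K$, for $\beta=1$.

| | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|
| Dense matrices | 2 | 2 | 2 |
| Gallager-type lower bound | 2.510 | 2.241 | 2.127 |
| Exact value $1/c_d(2)$ | 2.633 | 2.264 | 2.133 |

The results have three limits. First, for noninteger $\beta$ we have not excluded a gain from unequal row weights, although (10) holds for such matrices too. Second, the exponent $\theta$ in Proposition 4 and the degree of the polynomial both depend on the gap to the threshold. The coupled matrices also have lighter rows near the two ends of the chain. Third, all the results require a growing field.

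## VII. Conclusions

We found the sharp threshold for compressed sensing with random matrices of fixed column weight $d$, when $q\to\infty$ and $N/K=q^{\beta+o(1)}$ with $0<\beta<d-2$. The number of measurements needed is asymptotically $K/c_d(1+\beta)$, compared with $(1+\beta)K$ for dense sampling. No balanced matrix of that column weight does better, and for integer $\beta$ no matrix of that column weight does better. When $K$ is at most a sufficiently small power of $N$, the threshold can be approached in polynomial time.
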